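\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{claim}{Claim}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{ADMM With a Generative Compound Gaussian Prior:\\ A Counterexample and a Short Proof of a Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear inverse problems can be regularized by a compound Gaussian prior whose scale variable is produced by a generative network. Lyons, Raj, and Cheney solve the resulting problem with an alternating direction method of multipliers, and their main theorem asserts linear convergence to a neighborhood of a solution. In this paper, we show that the theorem is false as stated, so it has no proof at full strength. A scalar quadratic example with a unique solution meets every hypothesis and violates the conclusion at every iteration. We also give a short, self-contained proof of a corrected theorem. With one added hypothesis, sufficiently strong convexity of the cost, the asserted bound holds with its original rate and constants. If one instead assumes the growth inequality on which the original proof relies, the bound holds up to a factor of two.
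\end{abstract}

\section{Introduction}

\subsection{Motivation}

\IEEEPARstart{R}{ecovering} a signal from too few linear measurements requires a prior. Compound Gaussian (CG) distributions are a well-established handcrafted prior for images~\cite{WS}, and the generator of a generative adversarial network (GAN) is a learned one~\cite{Bora}. Lyons, Raj, and Cheney~\cite{LRC} combine the two in an algorithm, A-CG-GAN, based on the alternating direction method of multipliers (ADMM). Their main result, \cite[Theorem~6]{LRC}, asserts that its iterates approach a neighborhood of a solution at a linear rate.

The closest earlier work is that of Latorre \textit{et al.}~\cite{Latorre}, who treat a single generative constraint and assume a strongly convex loss. The analysis in~\cite{LRC} adds a bilinear constraint and assumes no strong convexity. Multiaffine constraints are studied by Gao \textit{et al.}~\cite{Gao}, who also show that ADMM can fail on the constraint $xy=1$ when one factor starts at zero. More recent rates for nonlinear constraints~\cite{EN,Chao} concern convergence to stationary points or local minima. We know of no earlier correction of \cite[Theorem~6]{LRC}, and of no other argument for it.

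The argument in~\cite{LRC} uses thirteen lemmas, five propositions, a corollary, and a case analysis on an iteration-dependent parameter. One step, the growth inequality of \cite[Lemma~12]{LRC}, is false, and the theorem fails with it. The rest can be replaced by a much shorter argument.

\subsection{Contributions}

We do not prove \cite[Theorem~6]{LRC} as stated. Instead, we:
\begin{enumerate}
\item Disprove it (Theorem~\ref{thm:counter}). The failure is not a matter of constants: with positive probability over the initialization, the iterates remain at distance more than one from the unique solution, however large the penalty parameter is.
\item Prove its exact conclusion under an added strong convexity hypothesis (Theorem~\ref{thm:main}(a)). The three lower bounds that~\cite{LRC} assumes along the trajectory are then unnecessary.
\item Prove its conclusion, up to a factor of two, for any run that does satisfy the growth inequality (Theorem~\ref{thm:main}(b)).
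\end{enumerate}

Three things shorten the proof. One Taylor identity supplies all the smoothness and curvature estimates. The four block updates are summed into one inequality. Finally, a fixed comparison parameter replaces the adaptive one and its case analysis.

Several ingredients are borrowed. Comparing a proximal step with a point on the segment toward the solution is an argument of Nesterov~\cite{Nesterov}, also used in~\cite{LRC}, which follows~\cite{Latorre}. Viewing a cyclic sweep as one perturbed gradient step goes back to Luo and Tseng~\cite{LT}. The elementary bounds on the dual variable and on the change of the gradient during a sweep are those of~\cite{LRC}. All of these are derived below, and no cited result is used in a proof.

\subsection{Preliminaries}

The unknown $\bm c\in\mathbb R^n$ is observed through noisy measurements $\bm y\approx A\bm c$. All norms are Euclidean, and $\odot$ is the entrywise product.

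\subsubsection{Compound Gaussian Prior}
This prior factors the unknown as $\bm c=\bm z\odot\bm u$, with a scale variable $\bm z$ and a Gaussian variable $\bm u$.

\subsubsection{GANs as a Prior}
A generator $G:\mathbb R^d\to\mathbb R^n$ acts as a prior by confining a variable to its range. In~\cite{LRC} this is the scale variable, so $\bm z=G(\bm x)$.

\section{ADMM with CG-GAN Prior (A-CG-GAN)}

Write $\bm v=(\bm\zeta_1,\bm\zeta_2,\bm\zeta_3,\bm\zeta_4)=(\bm x,\bm z,\bm u,\bm c)$. Its domain $\cD=\cD_1\times\dots\times\cD_4$ is a product of closed balls about the origin with radii $x_\infty,z_\infty,u_\infty,c_\infty$. The problem is
\begin{equation}\label{eq:problem}
\min_{\bm v\in\cD}\ F(\bm v)\coloneqq\sum_{j=1}^4r_j(\bm\zeta_j)
\quad\text{s.t.}\quad
\bm\xi(\bm v)=(\bm\xi_1(\bm v),\bm\xi_2(\bm v))\coloneqq(\bm z-G(\bm x),\ \bm c-\bm z\odot\bm u)=\bm0 .
\end{equation}
Here $r_j=R_j$ for $j\le3$ and $r_4=f_{\bm y}+R_4$, where $f_{\bm y}$ measures data fidelity and the $R_j$ are regularizers. For $\rho>0$ and $\bm\phi=(\bm\varphi_1,\bm\varphi_2)$, the augmented Lagrangian is
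\[
\cL_\rho(\bm v,\bm\phi)=F(\bm v)+\ip{\bm\phi}{\bm\xi(\bm v)}+\tfrac\rho2\norm{\bm\xi(\bm v)}^2 .
\]

The algorithm draws $\bm x_0\sim\mathcal N(\bm0,I)$ and sets $\bm z_0=G(\bm x_0)$. It takes $\bm u_0$ to be a Tikhonov estimate, which for a standard Gaussian prior minimizes $\frac12\norm{\bm y-A(\bm z_0\odot\bm u)}^2+\frac12\norm{\bm u}^2$. It then sets $\bm c_0=\bm z_0\odot\bm u_0$ and $\bm\phi_0=\bm0$. Our positive results hold for any feasible $\bm v_0$.

Iteration $k$ updates $\bm x,\bm z,\bm u,\bm c$ in this order, so as to decrease $\cL_\rho(\cdot,\bm\phi_k)$. It ends with the dual step $\bm\phi_{k+1}=\bm\phi_k+\sigma_{k+1}\bm\xi(\bm v_{k+1})$, where
\[
\sigma_k=\frac{\sigma_0}{\max\{1,\ k\ln^2(k+1)\max_i\norm{\bm\xi_i(\bm v_k)}\}},\qquad k\ge1 .
\]
By the integral test, $\sum_{k\ge1}\frac1{k\ln^2(k+1)}\le\frac1{\ln^22}+\frac1{2\ln^23}+\frac1{\ln2}<4$. Hence, for $i\in\{1,2\}$ and every $k$,
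\begin{equation}\label{eq:dual}
\norm{\bm\varphi_{i,k}}\le\sum_{l\ge1}\sigma_l\norm{\bm\xi_i(\bm v_l)}\le4\sigma_0 .
\end{equation}

\section{Convergence Results}

\subsection{Preliminaries}

Fix a solution $\bm v^*$ of \eqref{eq:problem} and a multiplier $\bm\phi^*$. That is, with $D\bm\xi$ the Jacobian of $\bm\xi$, the vector $-D\bm\xi(\bm v^*)^T\bm\phi^*$ is a subgradient at $\bm v^*$ of $F$ restricted to $\cD$. The following assumptions are the setting of~\cite{LRC}.

\begin{assumption}\label{as:cost}
The functions $f_{\bm y}$ and $R_j$ are convex with Lipschitz gradients. The Lipschitz constant of $\nabla f_{\bm y}$ is $L_f$.
\end{assumption}

\begin{assumption}\label{as:G}
There are $\nu_G,\tau_G,L_G>0$ such that, for all $\bm x,\bm h\in\mathbb R^d$,
\[
\nu_G\norm{\bm h}\le\norm{G(\bm x+\bm h)-G(\bm x)}\le\tau_G\norm{\bm h},\qquad
\norm{G(\bm x+\bm h)-G(\bm x)-DG(\bm x)\bm h}\le\tfrac{L_G}2\norm{\bm h}^2 .
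\]
\end{assumption}

Put $\psi_i=4\sigma_0+\rho\sup_k\norm{\bm\xi_i(\bm v_k)}$, and fix numbers $0<a_j\le1/\ell_j$, where
\[
(\ell_1,\ell_2,\ell_3,\ell_4)=\big(L_G\psi_1+\rho\tau_G^2,\ \rho(1+u_\infty^2),\ \rho z_\infty^2,\ \rho+L_f\big).
\]

\begin{assumption}\label{as:steps}
The iterates lie in $\cD$. The updates of $\bm u$ and $\bm c$ are exact block minimizations. The updates of $\bm x$ and $\bm z$ decrease $\cL_\rho(\cdot,\bm\phi_k)$ at least as much as one proximal gradient step of size $a_1$ and $a_2$, respectively.
\end{assumption}

Assumption~\ref{as:steps} is the property of the inner solvers on which the proofs of \cite[Propositions~1--4]{LRC} rest.\footnote{For the $\bm x$ update, \cite{LRC} writes the step size as $\alpha_1$, but the estimate it uses is the one for step size $\alpha_1/2$, which is our $a_1$. The counterexample works with either convention.} We use the notation below, in which the $\alpha_j$ and $\beta_j$ are the constants constructed in the proof of \cite[Proposition~5]{LRC}.
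\begin{enumerate}
\item $g_k=\cL_\rho(\bm v_k,\bm\phi_k)-F(\bm v^*)$. This is $\cL_k-\cL_*$ in~\cite{LRC}. Since $\bm v_0$ is feasible, $g_0\ge0$.
\item $\Delta_{j,k}=\max\{\norm{\bm\zeta_j^{(k)}-\bm\zeta_j^*},\norm{\bm\zeta_j^{(k+1)}-\bm\zeta_j^*}\}$.
\item $\big(\frac1{\alpha_1},\frac1{\alpha_2},\frac1{\alpha_3},\frac1{\alpha_4}\big)=\big(\frac1{2a_1},\ \frac1{2a_2}+\frac12,\ \frac1{2a_3}+\frac12,\ \frac1{2a_4}+1\big)$ and $E_k=\sum_j\Delta_{j,k}^2/\alpha_j$.
\item $\Gamma=2\rho u_\infty z_\infty+4\sigma_0+\rho c_\infty$ and $\widehat\beta=\sqrt{\max_j\alpha_j\beta_j}$, where
\begin{align*}
\beta_1&=\tfrac12L_G\psi_1+2\rho^2\tau_G^2+2\sigma_0\tau_G^2,&
\beta_2&=\tfrac12\psi_2+2(\Gamma^2+\rho^2u_\infty^2)+\sigma_0(2+4u_\infty^2),\\
\beta_3&=\tfrac12\psi_2+2\rho^2z_\infty^2+4\sigma_0z_\infty^2,&
\beta_4&=2\sigma_0 .
\end{align*}
\item $(s_1,s_2,s_3,s_4)=(L_G\norm{\bm\varphi_1^*},\norm{\bm\varphi_2^*},\norm{\bm\varphi_2^*},0)$.
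\item Given positive $\kappa_1,\dots,\kappa_4$ and $\mu$, we set $\widetilde\beta=\frac14\min_j\alpha_j\kappa_j$, $\ \delta=\widetilde\beta/8$, and $\widehat\eta=4\mu/(\rho\widetilde\beta)$.
\end{enumerate}

In this notation, the statement under study reads as follows.

\begin{claim}[Theorem~6 of~\cite{LRC}]
Let Assumptions~\ref{as:cost}--\ref{as:steps} hold. Suppose that $\norm{\bm\varphi_{i,k}-\bm\varphi_i^*}^2\ge\varphi_{i,\min}>0$ and $\Delta_{3,k}^2\ge p_3>0$ for all $k$ and $i\in\{1,2\}$. Choose $\omega_1,\dots,\omega_4$ so that every entry of
\[
(\kappa_1,\kappa_2,\kappa_3,\kappa_4)=\rho\,(\omega_1\nu_G^2,\ \omega_2,\ \omega_3p_3,\ \omega_4)-(s_1,s_2,s_3,s_4)
\]
is positive. Choose
\[
\omega_{5,1}\ge\frac{\omega_1\tau_G\Delta_{1,0}^2+\omega_2\Delta_{2,0}^2}{\varphi_{1,\min}},\qquad
\omega_{5,2}\ge\frac{\omega_3\norm{\bm z^*\odot\bm u^*-\bm z_0\odot\bm u_0}^2+\omega_4\Delta_{4,0}^2}{\varphi_{2,\min}},
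\]
and set $\mu=(1+\max_i\omega_{5,i})\sum_i(\varphi_{i,\max}^2+\norm{\bm\varphi_i^*}^2)$. If
\begin{equation}\label{eq:cond}
\widehat\beta\le\widetilde\beta/4\le3/4
\end{equation}
and $E_k\ge\widehat\eta$, then
\begin{equation}\label{eq:goal}
E_k\le(1-\delta)^k\frac{g_0}{16\widehat\beta}+\frac{\widehat\eta}{16}.
\end{equation}
\end{claim}

The quantity $\varphi_{i,\max}$ is not defined in~\cite{LRC}. It may be read as $\sup_k\norm{\bm\varphi_{i,k}}$ or as the bound $4\sigma_0$, and our results cover both readings. The argument in~\cite{LRC} depends on its Lemma~12, which asserts the growth inequality
\begin{equation}\label{eq:growth}
g_k\ge\frac12\sum_{j=1}^4\kappa_j\Delta_{j,k}^2-\frac\mu\rho .
\end{equation}

\subsection{Core Theoretical Guarantees}

We first bound the effect of one complete iteration.

\begin{proposition}\label{prop:step}
Under Assumptions~\ref{as:cost}--\ref{as:steps}, for every $k\ge0$ and $\theta\in[0,1]$,
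\[
g_{k+1}\le(1-\theta)g_k+(\theta^2+\widehat\beta^2)E_k .
\]
\end{proposition}

The proof is in Appendix~\ref{app:step}. The single choice $\theta=\widetilde\beta/4$ then gives the corrected theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:cost}--\ref{as:steps} hold. Let $\kappa_1,\dots,\kappa_4,\mu$ be any positive numbers satisfying \eqref{eq:cond} and $2\mu\ge\sup_k\norm{\bm\phi_k-\bm\phi^*}^2$.
\begin{enumerate}
\item[(a)] If each $r_j$ is $(5\kappa_j+s_j)$-strongly convex, then \eqref{eq:goal} holds for every $k\ge0$.
\item[(b)] If instead \eqref{eq:growth} holds at the indices $0,\dots,k$ and $E_k\ge\widehat\eta$, then \eqref{eq:goal} holds with its right side doubled.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The constants of the Claim are admissible, because $\norm{\bm\phi_k-\bm\phi^*}^2\le2\norm{\bm\phi_k}^2+2\norm{\bm\phi^*}^2$. Thus part (a) makes the Claim true by adding one hypothesis on the cost. Part (b) is the bound that the argument of~\cite{LRC} yields when \eqref{eq:growth} is granted. The factor of two arises because the last display of that argument omits the $\frac12$ in \eqref{eq:growth}.

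We remark that the hypothesis of part (a) is restrictive. Condition \eqref{eq:cond} forces $\kappa_j\ge16\sqrt{\beta_j/\alpha_j}$, so a fixed cost admits only a bounded range of $\rho$. Part (a) also does not cover the experiments of~\cite{LRC}, in which $R_1=0$.

\section{A Counterexample}

Take $d=n=1$, $G(x)=x$, $A=1$, $y=2$, $\cD=[-2,2]^4$, $\sigma_0=10^{-3}$, and
\begin{equation}\label{eq:example}
R_1(x)=x+\frac{(x+1)^2}{16},\quad R_2(z)=\frac{z^2}2-z,\quad R_3(u)=\frac{u^2}2,\quad R_4=0,\quad f_y(c)=\frac{(c-2)^2}2 .
\end{equation}
Assumptions~\ref{as:cost} and~\ref{as:G} hold with $L_f=\nu_G=\tau_G=L_G=1$. Expanding both sides verifies the identity
\begin{equation}\label{eq:sos}
F(\bm v)+\xi_1(\bm v)+\xi_2(\bm v)=\frac32+\frac{(x+1)^2}{16}+\frac{(z-u)^2}2+\frac{(c-1)^2}2 .
\end{equation}
So $\bm v^*=(-1,-1,-1,1)$ is the unique solution of \eqref{eq:problem}. Its multiplier is $\bm\phi^*=(1,1)$, and $(\bm v^*,\bm\phi^*)$ is a saddle point of $\cL_\rho$ for every $\rho$.

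\begin{theorem}\label{thm:counter}
There is an open interval $I\ni1$ such that the following hold for \eqref{eq:example} whenever $x_0\in I$.
\begin{enumerate}
\item[(a)] Let $\rho\ge10^3$. If no primal update increases $\cL_\rho$, and in particular under Assumption~\ref{as:steps}, then $|u_k-u^*|>1$ for every $k$.
\item[(b)] Let $\rho=10^3$. The constants can be chosen so that every hypothesis of the Claim holds at every $k$, while \eqref{eq:goal} and \eqref{eq:growth} fail at every $k$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:counter}. The iterates start with $z,u>0$. Since $z$ and $u$ are updated one at a time, reaching $z,u<0$ would require visiting a point with $zu\le0$, and the augmented Lagrangian is too large there.

The error in the proof of \cite[Lemma~12]{LRC} lies in its two lower bounds on the squared residuals $\norm{\bm\xi_i(\bm v_k)-(\bm\varphi_i^*-\bm\varphi_{i,k})/\rho}^2$ in terms of the distances $\Delta_{j,k}$. A nearly feasible point can be far from $\bm v^*$ while these residuals are small.

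The example also shows that Theorem~\ref{thm:main}(a) is not vacuous. Add $3\cdot10^{10}\norm{\bm v-\bm v^*}^2$ to $F$, and keep $\bm v_0$ and the values of $\rho,\alpha_j,\kappa_j,\mu$ from Appendix~\ref{app:counter}. Then $\bm v^*$ and $\bm\phi^*$ are unchanged and Theorem~\ref{thm:main}(a) applies. The run starts well outside the neighborhood, with $E_0>500\,\widehat\eta$.

\section{Conclusion and Future Work}

The hypotheses of \cite[Theorem~6]{LRC} do not ensure that A-CG-GAN approaches a solution. The asserted bound does hold for sufficiently strongly convex costs, and it follows from one estimate per iteration and a scalar recursion. These findings do not affect the empirical results of~\cite{LRC}. A guarantee for the cost used in those experiments, for example a local one, is left open.

\section{Appendix}

\subsection{Preliminary Tools}

For $\bm v,\bm w\in\cD$, let $h_j$ be the norm of the $j$th block of $\bm v-\bm w$. Define the remainder
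\[
\bm e(\bm w,\bm v)=(\bm e_1,\bm e_2)=\bm\xi(\bm v)-\bm\xi(\bm w)-D\bm\xi(\bm w)(\bm v-\bm w).
\]
Up to sign, $\bm e_1$ is the Taylor remainder of $G$, and $\bm e_2$ is the entrywise product of the increments of $\bm z$ and $\bm u$. Assumption~\ref{as:G} and $\norm{\bm a\odot\bm b}\le\norm{\bm a}\norm{\bm b}$ give
\begin{gather}
\norm{\bm\xi_1(\bm v)-\bm\xi_1(\bm w)}\le\tau_Gh_1+h_2,\qquad
\norm{\bm\xi_2(\bm v)-\bm\xi_2(\bm w)}\le u_\infty h_2+z_\infty h_3+h_4,\label{eq:lip}\\
\norm{\bm e_1}\le\tfrac12L_Gh_1^2,\qquad\norm{\bm e_2}\le h_2h_3\le\tfrac12(h_2^2+h_3^2).\label{eq:rem}
\end{gather}
For fixed $k$, let $H(\bm v)=\ip{\bm\phi_k}{\bm\xi(\bm v)}+\frac\rho2\norm{\bm\xi(\bm v)}^2$, so that $\cL_\rho(\cdot,\bm\phi_k)=F+H$. Expanding the square gives the Taylor identity
\begin{equation}\label{eq:taylor}
H(\bm v)-H(\bm w)-\ip{\nabla H(\bm w)}{\bm v-\bm w}
=\ip{\bm\phi_k+\rho\bm\xi(\bm w)}{\bm e(\bm w,\bm v)}+\tfrac\rho2\norm{\bm\xi(\bm v)-\bm\xi(\bm w)}^2 .
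\end{equation}

\subsection{Complete Iteration Bound (Proof of Proposition~\ref{prop:step})}\label{app:step}

Write $\Delta_j=\Delta_{j,k}$ and $\bm d=\bm v^*-\bm v_k$. Let $\bm w_j$ be the point reached after $j$ block updates, so $\bm w_0=\bm v_k$ and $\bm w_4=\bm v_{k+1}$. Let $\bm q$ be the vector with blocks $\bm q_j=\nabla_jH(\bm w_{j-1})$.

\emph{The primal sweep.} Suppose $\bm v$ differs from $\bm w=\bm w_{j-1}$ only in block $j$. Then $\bm e_2=\bm0$, and $\bm e_1=\bm0$ unless $j=1$. By \eqref{eq:dual}, \eqref{eq:lip}, and \eqref{eq:rem}, the right side of \eqref{eq:taylor} is at most $\ell_jh_j^2/2\le h_j^2/(2a_j)$. It follows that, for every $\bm\zeta\in\cD_j$,
\begin{equation}\label{eq:block}
H(\bm w_j)+r_j(\bm\zeta_j^{(k+1)})\le H(\bm w_{j-1})+\ip{\bm q_j}{\bm\zeta-\bm\zeta_j^{(k)}}+\frac{\norm{\bm\zeta-\bm\zeta_j^{(k)}}^2}{2a_j}+r_j(\bm\zeta).
\end{equation}
Indeed, the right side majorizes $H+r_j$ along block $j$, a proximal gradient step is by definition its minimizer, and by Assumption~\ref{as:steps} each update does at least as well as that step. Now take $\bm\zeta=\bm\zeta_j^{(k)}+\theta\bm d_j$, sum over $j$, and use convexity of $F$:
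\begin{equation}\label{eq:sweep}
\cL_\rho(\bm v_{k+1},\bm\phi_k)-F(\bm v^*)\le(1-\theta)g_k+\theta\big(H(\bm v_k)+\ip{\bm q}{\bm d}\big)+\theta^2\sum_j\frac{\Delta_j^2}{2a_j}.
\end{equation}

\emph{The middle term.} Since $H(\bm v^*)=0$, identity \eqref{eq:taylor} with $(\bm w,\bm v)=(\bm v_k,\bm v^*)$ and \eqref{eq:rem} give
\begin{equation}\label{eq:curv}
H(\bm v_k)+\ip{\nabla H(\bm v_k)}{\bm d}\le\tfrac12L_G\psi_1\Delta_1^2+\tfrac12\psi_2(\Delta_2^2+\Delta_3^2).
\end{equation}
The first block of $\bm q-\nabla H(\bm v_k)$ is zero. By direct differentiation, the other three are
\begin{gather*}
\rho\big(G(\bm x_k)-G(\bm x_{k+1})\big),\qquad
\big(\rho\bm u_k\odot(\bm z_{k+1}+\bm z_k)-\bm\varphi_{2,k}-\rho\bm c_k\big)\odot(\bm z_{k+1}-\bm z_k),\\
\rho(\bm z_k\odot\bm u_k-\bm z_{k+1}\odot\bm u_{k+1}).
\end{gather*}
Block $j$ moves by at most $2\Delta_j$, so their norms are at most $2\rho\tau_G\Delta_1$, $2\Gamma\Delta_2$, and $2\rho u_\infty\Delta_2+2\rho z_\infty\Delta_3$. Applying $2\theta XY\le2X^2+\frac12\theta^2Y^2$ four times yields
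\begin{equation}\label{eq:drift}
\theta\ip{\bm q-\nabla H(\bm v_k)}{\bm d}\le2\rho^2\tau_G^2\Delta_1^2+2(\Gamma^2+\rho^2u_\infty^2)\Delta_2^2+2\rho^2z_\infty^2\Delta_3^2+\theta^2\big(\tfrac12\Delta_2^2+\tfrac12\Delta_3^2+\Delta_4^2\big).
\end{equation}

\emph{The dual step.} By \eqref{eq:lip} for the pair $\bm v_{k+1},\bm v^*$, the dual step increases $\cL_\rho$ by
\begin{equation}\label{eq:ascent}
\sigma_{k+1}\norm{\bm\xi(\bm v_{k+1})}^2\le\sigma_0\big(2\tau_G^2\Delta_1^2+(2+4u_\infty^2)\Delta_2^2+4z_\infty^2\Delta_3^2+2\Delta_4^2\big).
\end{equation}
Combining \eqref{eq:sweep}--\eqref{eq:ascent} with $\theta\le1$ gives $g_{k+1}\le(1-\theta)g_k+\sum_j(\theta^2/\alpha_j+\beta_j)\Delta_j^2$. The result follows from $\beta_j\le\widehat\beta^2/\alpha_j$. \qed

\subsection{Convergence (Proof of Theorem~\ref{thm:main})}\label{app:main}

Put $\eps=\widetilde\beta/4=2\delta$ and $b=\mu/\rho=\eps\widehat\eta$. Then $\widehat\beta\le\eps\le\frac34$ and $\kappa_j\ge16\eps/\alpha_j$. Proposition~\ref{prop:step} with $\theta=\eps$ gives
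\begin{equation}\label{eq:rec}
g_{l+1}\le(1-\eps)g_l+2\eps^2E_l\qquad(l\ge0).
\end{equation}

\emph{Part (a).} Let $h_j=\norm{\bm\zeta_j^{(l)}-\bm\zeta_j^*}$, and split
\begin{align*}
g_l={}&\big[F(\bm v_l)-F(\bm v^*)+\ip{\bm\phi^*}{D\bm\xi(\bm v^*)(\bm v_l-\bm v^*)}\big]+\ip{\bm\phi^*}{\bm e(\bm v^*,\bm v_l)}\\
&+\big[\ip{\bm\phi_l-\bm\phi^*}{\bm\xi(\bm v_l)}+\tfrac\rho2\norm{\bm\xi(\bm v_l)}^2\big].
\end{align*}
The first term is at least $\frac12\sum_j(5\kappa_j+s_j)h_j^2$, by strong convexity and the definition of $\bm\phi^*$. The second is at least $-\frac12\sum_js_jh_j^2$, by \eqref{eq:rem}. The third is at least $-\norm{\bm\phi_l-\bm\phi^*}^2/(2\rho)\ge-b$. Hence $40\eps\sum_jh_j^2/\alpha_j\le g_l+b$, and adding this at $l$ and $l+1$ gives
\begin{equation}\label{eq:two}
40\eps E_l\le g_l+g_{l+1}+2b .
\end{equation}
Substituting into \eqref{eq:rec},
\[
\big(1-\tfrac\eps{20}\big)g_{l+1}\le\big(1-\tfrac{19\eps}{20}\big)g_l+\tfrac\eps{10}b\le\big(1-\tfrac{11\eps}{20}\big)\max\{g_l,b/4\}.
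\]
Since $1-\frac{11\eps}{20}\le(1-\frac\eps{20})(1-\delta)$, we get $g_{l+1}\le(1-\delta)\max\{g_l,b/4\}$. By induction, $g_k$ and $g_{k+1}$ are both at most $(1-\delta)^kg_0+b/4$. Now \eqref{eq:two} gives
\[
E_k\le(1-\delta)^k\frac{g_0}{20\eps}+\frac{\widehat\eta}{16},
\]
which implies \eqref{eq:goal}.

\emph{Part (b).} By \eqref{eq:growth}, $8\eps E_l\le g_l+b$ for $l\le k$. Substituting into \eqref{eq:rec},
\[
g_{l+1}\le\big(1-\tfrac{3\eps}4\big)g_l+\tfrac\eps4b\le(1-\delta)\max\{g_l,b\}.
\]
By induction, $g_k\le\max\{(1-\delta)^kg_0,b\}$. The hypothesis $E_k\ge\widehat\eta$ forces $g_k\ge7b>b$, so $g_k\le(1-\delta)^kg_0$. Therefore $E_k\le(g_k+b)/(8\eps)\le(1-\delta)^kg_0/(8\widehat\beta)+\widehat\eta/8$. \qed

\subsection{The Counterexample (Proof of Theorem~\ref{thm:counter})}\label{app:counter}

The initialization is $z_0=x_0$, $u_0=2x_0/(1+x_0^2)$, and $c_0=z_0u_0$. At $x_0=1$ it gives $\bm v_0=(1,1,1,1)$, and $g_0=\frac14$ by \eqref{eq:sos}. By continuity, there is an open interval $I\ni1$ on which $\bm v_0\in(0,2)^4$ and $g_0\le0.26$. This interval does not depend on $\rho$, since $\bm v_0$ is feasible.

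\emph{Part (a).} Under Assumption~\ref{as:steps} no primal update increases $\cL_\rho$, by \eqref{eq:block} with $\bm\zeta=\bm\zeta_j^{(k)}$. On $\cD$ we have $|\xi_1|\le4$ and $|\xi_2|\le6$. So, by \eqref{eq:dual}, all the dual steps together increase $\cL_\rho$ by
\[
\sum_{k\ge1}\sigma_k\norm{\bm\xi(\bm v_k)}^2\le(4+6)\cdot4\sigma_0=0.04 .
\]
Thus $\cL_\rho(\bm v,\bm\phi_k)-\frac32\le0.3$ at every point $\bm v$ visited in iteration $k$, including the points between block updates.

By \eqref{eq:dual}, $\norm{\bm\phi_k-\bm\phi^*}^2\le3$, and so $\ip{\bm\phi_k-\bm\phi^*}{\bm\xi}\ge-3/\rho-\frac\rho4\norm{\bm\xi}^2$. With \eqref{eq:sos} and $\rho\ge10^3$, every visited point therefore satisfies
\[
\tfrac12(z-u)^2+\tfrac12(c-1)^2+250\norm{\bm\xi(\bm v)}^2\le0.303 .
\]
Hence $|z-u|\le0.8$, $|c-1|\le0.8$, and $\norm{\bm\xi(\bm v)}\le0.04$, so that $zu=c-\xi_2\in[0.16,1.84]$. Each update changes at most one of $z$ and $u$, and their product stays positive, so neither changes sign. Thus $u_k>0$ for every $k$, whereas $u^*=-1$. The same bounds give $z,u<1.9$ and $|x|,|c|<2$, so the boundary of $\cD$ is never reached.

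\emph{Part (b).} For $\rho=10^3$ we have $\psi_i\le6001$ and $\ell_j\le10^4$ for any run in $\cD$. Take $\alpha_j=10^{-9}$ for all $j$. This corresponds to admissible values $a_j<10^{-9}$. Consider any run satisfying Assumption~\ref{as:steps}, such as the one with a single proximal gradient step in each of $x$ and $z$. We check the remaining hypotheses in turn.
\begin{enumerate}
\item Part (a) allows $p_3=1$, and $|\varphi_{i,k}|\le0.004$ allows $\varphi_{i,\min}=\frac12$.
\item Here $\Gamma=10000.004$, and the largest $\beta_j$ is $\beta_2\in[2\cdot10^8,\,2.1\cdot10^8]$. Hence $0.4<\widehat\beta<0.5$.
\item Take $\omega_j=(8\cdot10^9+s_j)/\rho<10^7$. Then $\kappa_j=8\cdot10^9$ and $\widetilde\beta=2$, so \eqref{eq:cond} holds.
\item Each $\Delta_{j,0}$ is at most $3$, as is $|z^*u^*-z_0u_0|$. So $\omega_{5,1}=\omega_{5,2}=4\cdot10^8$ is admissible. This gives $\mu<10^9$ and $\widehat\eta<2\cdot10^6$.
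\item By part (a), $E_k\ge\Delta_{3,k}^2/\alpha_3>10^9>\widehat\eta$ for every $k$.
\end{enumerate}
All hypotheses of the Claim thus hold at every $k$. The left side of \eqref{eq:goal} exceeds $10^9$, while its right side is less than $0.26/6.4+1.25\cdot10^5$. The left side of \eqref{eq:growth} is at most $0.3$, while its right side exceeds $4\cdot10^9-10^6$. Both inequalities fail. \qed

\begin{thebibliography}{9}

\bibitem{WS} M.~J. Wainwright and E.~P. Simoncelli, ``Scale mixtures of Gaussians and the statistics of natural images,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol.~12, 1999.

\bibitem{Bora} A.~Bora, A.~Jalal, E.~Price, and A.~G. Dimakis, ``Compressed sensing using generative models,'' in \emph{Proc. Int. Conf. Mach. Learn.}, 2017.

\bibitem{LRC} C.~Lyons, R.~G. Raj, and M.~Cheney, ``Linear inverse problems using a generative compound Gaussian prior,'' arXiv:2406.10767, June 2024. Statement numbers refer to this version.

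\bibitem{Latorre} F.~Latorre, A.~Eftekhari, and V.~Cevher, ``Fast and provable ADMM for learning with generative priors,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol.~32, 2019, arXiv:1907.03343.

\bibitem{Gao} W.~Gao, D.~Goldfarb, and F.~E. Curtis, ``ADMM for multiaffine constrained optimization,'' \emph{Optim. Methods Softw.}, vol.~35, 2020, arXiv:1802.09592.

\bibitem{EN} L.~El~Bourkhissi and I.~Necoara, ``Convergence rates for an inexact linearized ADMM for nonsmooth nonconvex optimization with nonlinear equality constraints,'' arXiv:2503.01060, 2025.

\bibitem{Chao} Y.~Chao, M.~Ciebielski, J.~Etesami, and M.~Khadiv, ``Last-iterate convergence of ADMM on multi-affine quadratic equality constrained problem,'' arXiv:2603.11919, 2026.

\bibitem{Nesterov} Y.~Nesterov, ``Gradient methods for minimizing composite functions,'' \emph{Math. Program.}, vol.~140, pp.~125--161, 2013.

\bibitem{LT} Z.-Q. Luo and P.~Tseng, ``Error bounds and convergence analysis of feasible descent methods: A general approach,'' \emph{Ann. Oper. Res.}, vol.~46, pp.~157--178, 1993.

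\end{thebibliography}

\end{document}
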